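# Bayesian Upper Confidence Bounds in Parametric Bandits: The Critical Exponent Is Half the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

At round $t$ of $n$, Bayes-UCB plays the arm with the largest posterior quantile of order $1-1/(t(\log n)^c)$. Its asymptotic optimality is known for binary rewards when $c\ge5$, and for a variant in one-parameter exponential families when $c\ge7$. We prove that it reaches the Burnetas–Katehakis bound in every regular model of dimension $d$, at every interior instance, as soon as $c>d/2$. No exponential structure, conjugacy or identifiability is required. The threshold is sharp: in every dimension there is a smooth model where each $c\in[0,d/2]$ fails, with regret of exact order $(\log n)^{1+d/2-c}$. For compact models we identify the obstruction and give a geometric criterion for optimality, which is necessary and sufficient under a nondegeneracy condition.

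## 1 Introduction

A Bayesian bandit algorithm can be judged on average over its prior, or separately at each value of the parameter. The second test is more demanding, because posterior probabilities are calibrated only on average. This paper determines how high a posterior quantile must be in order to pass it.

Consider $K$ arms with unknown parameters $\theta_1,\dots,\theta_K\in\Theta$. The successive rewards of arm $j$ are i.i.d. with law $\nu_{\theta_j}$ and mean $\mu_j=\mu(\theta_j)$, independently of the other arms. Let $I_t$ be the arm drawn at round $t$, let $N_n(j)$ count the draws of arm $j$ in $n$ rounds, and let $\mu^*=\max_j\mu_j$. The regret is $\sum_j(\mu^*-\mu_j)\mathbb E[N_n(j)]$.

Write $\mathrm{KL}(\theta,\vartheta)$ for $\mathrm{KL}(\nu_\theta,\nu_\vartheta)$. By Lai & Robbins [12] and Burnetas & Katehakis [3], a strategy with subpolynomial regret on all instances satisfies, for every suboptimal arm $j$,

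$$\liminf_{n\to\infty}\frac{\mathbb E[N_n(j)]}{\log n}\ge\frac1{\mathcal K_j},\qquad \mathcal K_j=\inf\{\mathrm{KL}(\theta_j,\vartheta):\mu(\vartheta)>\mu^*\}.\tag{1}$$

A strategy is *asymptotically optimal* at an instance if the corresponding $\limsup$ is at most $1/\mathcal K_j$ for every suboptimal $j$.

Kaufmann, Cappé & Garivier [9] introduced Bayes-UCB and proved its optimality for Bernoulli rewards, a uniform prior and $c\ge5$. They attributed the factor $(\log n)^c$ to their method of proof, preferred $c=0$ in experiments, and expected the theorem to extend to other models. The closest later result is that of Kaufmann [8], who treats one-parameter exponential families with $c\ge7$, for a variant that clips the empirical means. Huang et al. [7] allow approximate posteriors in the Bernoulli case.

Related strategies are understood in several other models. Thompson sampling is optimal, with suitable priors, for one-parameter exponential families [10] and bounded rewards [15]; see also [2]. For Gaussian arms of unknown variance, its optimality depends on the choice of improper prior [6]. Lai [11] and Maillard [13] bound boundary crossing probabilities in $d$-dimensional exponential families, where a correction growing like $d/2$ appears for likelihood-based indices. Ramdas [14] characterizes the models in which some strategy attains (1), using a policy built from tests. These results leave open whether posterior quantiles are optimal in a general parametric model, and whether the exponent $c$ is ever needed.

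We answer both questions. Section 2 describes the algorithm and the models. Section 3 shows that $c>d/2$ is always sufficient, that this cannot be improved, and which exponent a given parameter requires. Section 4 contains examples, including a location family in which $c=0$ fails. The main proofs are in the appendix.

## 2 The Bayes-UCB algorithm in regular models

The arms receive independent priors $\pi$. Let $\lambda_j^t$ be the posterior law of $\mu_j$ after $t$ rounds, and put $Q(p,\lambda)=\inf\{x:\lambda((-\infty,x])\ge p\}$. Fix $c\ge0$ and set $\ell(t)=\max(1,\log t)$. We allow any deterministic levels such that

$$\frac1{t\,\ell(n)^c}\le\alpha_t\le\frac1{t\,\ell(t)^c},\qquad 1\le t\le n.\tag{2}$$

The left endpoint is the choice of [9]. The right endpoint does not use the horizon.

**Algorithm 1** Bayes-UCB [9]

For $t=1,\dots,n$:

1. Compute $q_j(t)=Q(1-\alpha_t,\lambda_j^{t-1})$ for every arm $j$.
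2. Draw an arm $I_t$ maximizing $q_j(t)$, with any tie-breaking rule.
3. Update the posterior of that arm with its reward.

We only use the following property of the index:

$$q_j(t)>m\iff\lambda_j^{t-1}((m,\infty))>\alpha_t.\tag{3}$$

Let $\Theta\subset\mathbb R^d$ be a Borel set with nonempty interior $\Theta^\circ$. The true parameters are always taken in $\Theta^\circ$. Each $\nu_\theta$ has a density $f_\theta$ with respect to a common $\sigma$-finite measure. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for i.i.d. sampling from $\nu_\theta$. The model, together with its prior, is *regular* if the following conditions hold.

- **(R1)** For each $x$, the map $\theta\mapsto f_\theta(x)$ is continuous on $\Theta$, and is positive and $C^2$ on $\Theta^\circ$. The mean $\mu$ is finite and continuous. If a sequence $(\vartheta_i)$ has no limit point in $\Theta$, then every weak limit point $\rho$ of $(\nu_{\vartheta_i})$ on $[-\infty,\infty]$ has $\mathrm{KL}(\nu_\theta,\rho)=\infty$ for all $\theta\in\Theta^\circ$.
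- **(R2)** For each $\theta\in\Theta^\circ$ there is a function $H_\theta(x)\ge1$ bounding the norms of the gradient and Hessian of $\beta\mapsto\log f_\beta(x)$ on a ball around $\theta$. It satisfies $\mathbb E_\theta e^{\epsilon_0H_\theta}<\infty$ for some $\epsilon_0>0$.
- **(R3)** For every instance, the infimum in (1) is the same over $\{\vartheta\in\Theta^\circ:\mu(\vartheta)>\mu^*\}$ as over $\{\vartheta\in\Theta:\mu(\vartheta)\ge\mu^*\}$.
- **(R4)** The prior is a probability measure with a Lebesgue density that is positive and continuous on $\Theta^\circ$.

A regular model is called *compact* if $\Theta$ is compact and, for each $\theta\in\Theta^\circ$, one can choose $H_\theta$ and $\epsilon_0$ so that also

$$\sup_{\vartheta\in\Theta}\log\frac{f_\vartheta}{f_\theta}\le H_\theta,\qquad \sup_{\vartheta\in\Theta}\mathbb E_\vartheta e^{\epsilon_0H_\theta}<\infty.\tag{4}$$

The last part of (R1) is vacuous for compact $\Theta$. Condition (R3) holds, for example, if $\Theta$ is convex, $\mu$ is affine and nonconstant, and $\mathrm{KL}(\theta,\cdot)$ is continuous with values in $[0,\infty]$.

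The Bernoulli model on $[0,1]$ with any Beta prior is compact regular. So is a mixture of two unit-variance Gaussians, with both means in a common compact interval and the weight in a compact subinterval of $(0,1)$. Location-scale families with Gaussian, logistic or finite-mean Student noise are regular on all of $\mathbb R\times(0,\infty)$: their degenerate limits are carried by $\pm\infty$ and at most one real point.

## 3 Analysis of the Bayes-UCB algorithm for regular models

The first result extends Theorem 1 of [9] to all regular models.

**Theorem 1** *Consider a regular model of dimension $d$, any $c\ge0$, any instance and any suboptimal arm $j$. Then $\mathcal K_j>0$, and for every $k\in(0,\mathcal K_j)$ there is a constant $C$ such that, for all $n\ge3$,*

$$\mathbb E[N_n(j)]\le\frac{\log n+c\log\log n}{k}+C\sum_{t=1}^n\frac{\ell(t)^{d/2-c}}t.$$

*In particular, Bayes-UCB is asymptotically optimal at every instance when $c>d/2$.*

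To decide when a smaller exponent suffices, consider a compact regular model. Fix $\theta\in\Theta^\circ$, to be thought of as the parameter of the best arm, and define

$$G(\vartheta)=\mathbb E_\vartheta[\nabla_\theta\log f_\theta]=-\nabla_\beta\mathrm{KL}(\vartheta,\beta)\big|_{\beta=\theta}.$$

We call $\vartheta\in\Theta$ a *decoy* of $\theta$ if $\mu(\vartheta)<\mu(\theta)$, $G(\vartheta)=0$, and

$$\mathrm{KL}(\vartheta,\theta)\le\mathrm{KL}(\vartheta,\beta)\quad\text{for all }\beta\in\Theta^\circ\text{ with }\mu(\beta)\ge\mu(\theta).$$

Thus a decoy has a low mean, and among the parameters of high mean, $\theta$ fits it best. The decoy is *nondegenerate* if two further conditions hold: the inequality is strict for all $\beta\in\Theta\setminus\{\theta\}$ with $\mu(\beta)\ge\mu(\theta)$, and $\mathrm{KL}(\vartheta,\cdot)$ has a positive definite Hessian at $\theta$.

For $V$ open in $\Theta$, set

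$$w_V(\delta)=\pi\{\vartheta\in V:|G(\vartheta)|\le\delta\}.$$

A decoy is *$c$-negligible* if it has an open neighborhood $V$ with $w_V(\delta)=o(\delta^{d-2c})$ as $\delta\to0$.

**Theorem 2** *Consider a compact regular model, $\theta\in\Theta^\circ$ and $c\ge0$.*

*(i) If every decoy of $\theta$ is $c$-negligible, then Bayes-UCB is asymptotically optimal at every instance that has an optimal arm with parameter $\theta$.*

*(ii) For every nondegenerate decoy of $\theta$ there are a neighborhood $V$ of it and a number $m<\mu(\theta)$ with the following property. On each two-armed instance $(\theta,\theta_2)$ with $m<\mu_2<\mu(\theta)$, for some $\kappa>0$,*

$$\mathbb E[N_n(2)]\ge(1-o(1))\frac{\log n}{\mathcal K_2}+\kappa(\log n)^{1+d/2-c}\,w_V\!\left((\log n)^{-1/2}\right).\tag{5}$$

*If this decoy is not $c$-negligible, Bayes-UCB is not asymptotically optimal at these instances.*

Suppose that $\Theta$ is convex and that all decoys of $\theta$ are nondegenerate. Then the instances in (ii) exist, so the condition in (i) is necessary and sufficient. For example, a decoy with $w_V(\delta)\asymp\delta^\gamma$ for all small $V$ requires exactly $c>(d-\gamma)/2$. The worst case $\gamma=0$ does occur.

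**Theorem 3** *For every $d\ge1$ there is an identifiable, $C^\infty$, compact regular model of dimension $d$, with $4d$ reward values and a uniform prior, that has the following property. On some two-armed instance, for every $c\in[0,d/2]$, Bayes-UCB is not asymptotically optimal and its regret is of exact order $(\log n)^{1+d/2-c}$.*

In particular, the value $c=5$ of [9] is valid for all regular models of dimension $d$ if and only if $d\le9$.

The upper bounds rest on a tail estimate for the posterior odds against the best arm. For a sample $x_1,\dots,x_s$ and a Borel set $F\subset\Theta$, write

$$L_s(\vartheta)=\prod_{i=1}^sf_\vartheta(x_i),\qquad M_s(F)=\int_FL_s\,d\pi.$$

**Lemma 1** *Let $\theta\in\Theta^\circ$ and $m<\mu(\theta)$. Put $\Theta_-=\{\mu\le m\}$, $\Theta_+=\{\mu>m\}$ and*

$$W=\sup_{s\ge0}\frac{M_s(\Theta_-)}{M_s(\Theta_+)}.$$

*(a) In a regular model, there is $C$ such that $\mathbb P_\theta(W>e^u)\le Cu^{d/2}e^{-u}$ for all $u\ge1$.*

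*(b) In a compact regular model, the decoys in $\Theta_-$ form a compact set. For any open $V$ containing them, there are $C,\kappa>0$ such that, for all $u\ge1$,*

$$\mathbb P_\theta(W>e^u)\le Ce^{-u}\left(e^{-\kappa u}+u^{d/2}\int_Ve^{-\kappa u|G|^2}d\pi\right).$$

The idea is as follows. Odds of $e^u$ arise from a misleading sample of size of order $u$. By a change of measure, their probability is about $e^{-u}$ times the average of $L_s(\theta)/M_s(\Theta_+)$ over such samples. This ratio is exponentially small if some parameter of high mean fits the sample better than $\theta$. If the sample resembles a nondegenerate decoy, the likelihood on $\Theta_+$ peaks at $\theta$ with width $s^{-1/2}$ in each direction, and the ratio is of order $s^{d/2}$.

Several ingredients are classical. We use tests as in Schwartz [17], a local bound on the marginal likelihood in the spirit of Clarke & Barron [4], Wald's covering argument [18], and stopped mixtures of likelihood ratios as in Robbins [16]. Posterior odds also drive the analysis of Thompson sampling in [1].

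## 4 Examples

### 4.1 Binary bandits and exponential families

In the Bernoulli model, $G(\vartheta)=(\vartheta-\theta)/(\theta(1-\theta))$, so there are no decoys. For means in $(0,1)$, Theorem 2 therefore gives the conclusion of [9] for every $c\ge0$ and every prior satisfying (R4).

The same holds in compact regular models given by the natural parameter of a minimal exponential family. There $G(\vartheta)$ is the difference between the mean parameters of $\vartheta$ and $\theta$, and it vanishes only at $\vartheta=\theta$. The obstruction is thus absent from the models in which Bayes-UCB was first analyzed.

### 4.2 A location family in which $c=0$ fails

Let the reward be $\theta+Y$, where $Y\sim\frac14\mathcal N(-a,1)+\frac34\mathcal N(a,1)$. Take a uniform prior on a compact interval $\Theta$. This model is compact regular, with $H_\theta(x)=C(1+|x|)$.

The density of $Y$ is proportional to $e^{-y^2/2}\cosh(ay+b)$, where $b=\frac12\log3$. Hence $\Phi(h)=\mathrm{KL}(\vartheta,\vartheta+h)$ satisfies

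$$\Phi'(h)=h-\frac a2+a\,\mathbb E\tanh(a(Y-h)+b),\qquad \Phi''(h)=1-a^2\,\mathbb E\cosh^{-2}(a(Y-h)+b).$$

Let $h\ge5a/4$. The argument of the hyperbolic functions is at most $b-a^2/8$ unless $Y>9a/8$, an event of probability at most $e^{-a^2/128}$. As $a\to\infty$, uniformly in such $h$, we get $\Phi'(h)=h-3a/2+o(1)$ and $\Phi''(h)=1-o(1)$.

Fix $a$ large. Then $\Phi$ is strongly convex on $[5a/4,\infty)$, with an interior minimizer $h_0$. Whenever $\theta$ and $\theta-h_0$ lie in $\Theta^\circ$, the point $\theta-h_0$ is a nondegenerate decoy of $\theta$. Since $G(\vartheta)=-\Phi'(\theta-\vartheta)$ is Lipschitz, $w_V(\delta)\ge\kappa\delta$ for small $\delta$, so this decoy is not $0$-negligible.

If $\Theta$ is longer than $h_0$, the choice $c=0$ therefore fails for a whole interval of values of the best parameter. Every $c>1/2$ succeeds, by Theorem 1.

### 4.3 A model that requires $c>d/2$

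We now prove Theorem 3. Let $\Theta=[-3,3]^d$ with the uniform prior, and let $\bar\theta$ be the average of the coordinates of $\theta$. Choose a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Define

$$v(\theta)=\big(\chi(\bar\theta)\,\theta,\ (1-\chi(\bar\theta))\,\theta\big)\in[-3,3]^{2d},$$

$$\nu_\theta(\{3i\pm1\})=\frac{1\pm v_i(\theta)/4}{4d},\qquad 1\le i\le2d.$$

These probabilities are smooth and at least $1/(16d)$. The two blocks of $v(\theta)$ add up to $\theta$, so the model is identifiable and $\mu(\theta)=\mu(0)+\bar\theta/8$. It is therefore compact regular.

Take the best parameter to be $\theta=0$. Then $G(\vartheta)=\chi(\bar\vartheta)\vartheta/(32d)$. For $\bar\vartheta<-2$ and $\bar\beta\ge-1$,

$$\mathrm{KL}(\vartheta,\beta)-\mathrm{KL}(\vartheta,0)=-\frac1{4d}\sum_{i=1}^d\log\left(1-\frac{\beta_i^2}{16}\right).$$

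Every $\vartheta\in\Theta^\circ$ with $\bar\vartheta<-2$ is thus a nondegenerate decoy, and $G$ vanishes near it. For every neighborhood $V$ of such a point, $\inf_{\delta>0}w_V(\delta)>0$.

Choose $\theta_2$ as in Theorem 2(ii); the number $m$ constructed in Appendix C does not depend on $c$. For $c\le d/2$, inequality (5) gives both the failure of optimality and a lower bound of order $(\log n)^{1+d/2-c}$. Theorem 1 gives the matching upper bound. □

## 5 Conclusion

Over the regular models of dimension $d$, Bayes-UCB is asymptotically optimal at all instances exactly when $c>d/2$. The logarithmic factor in its quantile level compensates for the small prior mass near the true parameter on samples that resemble a decoy.

The constants in our bounds are not explicit, and parameters on the boundary of $\Theta$ are not treated. For degenerate decoys, we have proved only the sufficiency of the criterion in Theorem 2.

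## A Proof of Lemma 1

The positive constants $C$ and $\kappa$ may change from line to line. They never depend on $n$, $s$, $u$, the sample, or the varying parameter $\vartheta$.

We use Bernstein's inequality in maximal form. If $\mathbb E_\vartheta e^{\epsilon_0|\varphi|}\le D$, then for $T\ge1$ and $y\ge0$,

$$\mathbb P_\vartheta\left(\max_{s\le T}\Big|\sum_{i\le s}\big(\varphi(x_i)-\mathbb E_\vartheta\varphi\big)\Big|\ge y\right)\le2e^{-\kappa\min(y^2/T,\,y)},\tag{6}$$

where $\kappa$ depends only on $\epsilon_0$ and $D$.

Fix $\theta\in\Theta^\circ$ and write

$$H=H_\theta,\qquad S_s=\sum_{i\le s}H(x_i),\qquad Z_s=\sum_{i\le s}\nabla\log f_\theta(x_i).$$

Note that $s\le S_s$ and $|Z_s|\le S_s$.

**Lemma 2** *Let $B$ be a neighborhood of $\theta$. For every sample and every $T\ge\max(1,S_s)$,*

$$\frac{L_s(\theta)}{M_s(B)}\le CT^{d/2}e^{-\kappa|Z_s|^2/T}.$$

**Proof of Lemma 2** Choose $r\le1$ so that the closed ball of radius $2r$ around $\theta$ lies in $B\cap\Theta^\circ$ and in the ball of (R2). For $|h|\le2r$, Taylor's formula gives

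$$\log\frac{L_s(\theta+h)}{L_s(\theta)}\ge h\cdot Z_s-\frac T2|h|^2.$$

Consider the ball of center $rZ_s/T$ and radius $r/\sqrt T$, which lies in $\{|h|\le2r\}$. The average of the right-hand side over this ball is at least

$$\frac{r|Z_s|^2}T-\frac{r^2|Z_s|^2}{2T}-\frac{r^2}2\ \ge\ \frac{r|Z_s|^2}{2T}-\frac12.$$

The ball has volume proportional to $T^{-d/2}$, and the prior density at $\theta+h$ is bounded below. Jensen's inequality concludes the proof. □

**Lemma 3** *The sets $\{\vartheta:\mathrm{KL}(\theta,\vartheta)\le k\}$, $k<\infty$, are compact. Moreover, let $F$ be closed in $\Theta$, let $0<k<\inf_F\mathrm{KL}(\theta,\cdot)$, and let $B$ be a neighborhood of $\theta$. Then, for all $a>0$ and $s\ge0$,*

$$\mathbb P_\theta\big(M_s(F)\ge aM_s(B)\big)\le Ce^{-\kappa s}+\min(1,Ce^{-ks}/a).$$

**Proof of Lemma 3** The probability measures on $[-\infty,\infty]$ form a weakly compact metrizable space. The Donsker–Varadhan formula [5, Lemma 1.4.3] states that

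$$\mathrm{KL}(\nu_\theta,\rho)=\sup_{\varphi\text{ continuous}}\Big\{\mathbb E_\theta\varphi-\log\int e^\varphi d\rho\Big\}.$$

In particular, this divergence is lower semicontinuous in $\rho$. By Scheffé's lemma, $\vartheta\mapsto\nu_\vartheta$ is continuous in total variation. With (R1), these facts give the first claim. They also show that the weak closure of $\{\nu_\vartheta:\vartheta\in F\}$ adds only measures $\rho$ with $\mathrm{KL}(\nu_\theta,\rho)=\infty$.

Take $k<k'<\inf_F\mathrm{KL}(\theta,\cdot)$. Each $\rho$ in this closure satisfies

$$\mathbb E_\theta\varphi-\eta-\log\int e^\varphi d\rho>k'$$

for some continuous $\varphi$ and some $\eta>0$. This is an open condition on $\rho$, so finitely many pairs $(\varphi,\eta)$ suffice for the whole closure.

Let $E_s$ be the event that $S_s\le(1+\mathbb E_\theta H)s$ and that $\sum_{i\le s}\varphi(x_i)\ge s(\mathbb E_\theta\varphi-\eta)$ for each of these pairs. By (6), $\mathbb P_\theta(E_s^c)\le Ce^{-\kappa s}$. By Chernoff's bound, $\mathbb P_\vartheta(E_s)\le e^{-k's}$ for all $\vartheta\in F$. Hence

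$$\mathbb E_\theta\left[\frac{M_s(F)}{L_s(\theta)}\mathbb 1_{E_s}\right]=\int_F\mathbb P_\vartheta(E_s)\,\pi(d\vartheta)\le e^{-k's}.$$

On $E_s$, Lemma 2 gives $L_s(\theta)/M_s(B)\le C(1+s)^{d/2}\le Ce^{(k'-k)s}$. Markov's inequality completes the proof. □

**Proof of part (a)** No parameter in $\Theta_-$ has law $\nu_\theta$. By compactness of the sublevel sets, $\inf_{\Theta_-}\mathrm{KL}(\theta,\cdot)>0$.

Let $\sigma$ be the first $s$ such that $M_s(\Theta_-)>e^uM_s(\Theta_+)$. Apply Lemma 3 with $F=\Theta_-$, $B=\Theta_+$ and $a=1$, and sum over $s>C_1u$. For $C_1$ large enough, this gives

$$\mathbb P_\theta(C_1u<\sigma<\infty)\le Ce^{-2u}.$$

Put $T=C_2u$, with $C_2\ge1$ so large that $\mathbb P_\theta(S_{\lfloor C_1u\rfloor}>T)\le2e^{-2u}$. Define

$$\mathcal E=\{\sigma<\infty,\ S_\sigma\le T\},\qquad \Lambda_s=\frac{L_s(\theta)}{M_s(\Theta_+)}.$$

On $\{\sigma=s\}$ we have $L_s(\theta)\le e^{-u}\Lambda_sM_s(\Theta_-)$. Integrating over the samples in $\{\sigma=s,\ S_s\le T\}$ and summing over $s$ yields

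$$\mathbb P_\theta(W>e^u)\le Ce^{-2u}+e^{-u}\int_{\Theta_-}\mathbb E_\vartheta[\Lambda_\sigma\mathbb 1_{\mathcal E}]\,\pi(d\vartheta).\tag{7}$$

On $\mathcal E$, Lemma 2 gives

$$\Lambda_\sigma\le Cu^{d/2}e^{-\kappa|Z_\sigma|^2/u}\le Cu^{d/2}.\tag{8}$$

This proves (a).

**Proof of part (b)** Suppose that $|\varphi|$ is bounded by a finite linear combination of the functions $H_\beta$. Then $\vartheta\mapsto\mathbb E_\vartheta\varphi$ is continuous, by Scheffé's lemma and the uniform integrability given by (4). This applies to the score, and to $\log(f_\beta/f_\theta)$ for $\beta\in\Theta^\circ$. Hence $G$ is continuous and bounded, and the decoys in $\Theta_-$ form a closed, and thus compact, set.

We may assume that $u$ is large. On $\mathcal E$ we have $\sigma\le T$. By (4), we also have $e^u<e^{S_\sigma}\Lambda_\sigma$, so (8) forces $S_\sigma\ge u/2$. For a small constant $\epsilon>0$, inequality (6) then gives, uniformly in $\vartheta$,

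$$\mathbb P_\vartheta(\mathcal E,\ \sigma\le\epsilon u)\le\mathbb P_\vartheta(S_{\lfloor\epsilon u\rfloor}\ge u/2)\le2e^{-\kappa u}.\tag{9}$$

If $G(\vartheta)\ne0$, apply (6) to the component of the score in the direction of $G(\vartheta)$, with $y=\epsilon u|G(\vartheta)|/2$. Outside an event of probability at most $2e^{-\kappa u|G(\vartheta)|^2}$, we obtain $|Z_s|\ge\epsilon u|G(\vartheta)|/2$ for all $s\in[\epsilon u,T]$. Combining this with (8), (9) and the boundedness of $G$,

$$\mathbb E_\vartheta[\Lambda_\sigma\mathbb 1_{\mathcal E}]\le Cu^{d/2}e^{-\kappa u|G(\vartheta)|^2}.\tag{10}$$

By (8), this also holds when $G(\vartheta)=0$. We use (10) for the part of the integral (7) over $V$.

Now let $\vartheta_0\in\Theta_-\setminus V$, which is not a decoy. We claim that $\mathbb E_\vartheta[\Lambda_\sigma\mathbb 1_{\mathcal E}]\le Ce^{-\kappa u}$ on a neighborhood of $\vartheta_0$. If $G(\vartheta_0)\ne0$, this follows from (10).

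Otherwise there are $\beta\in\Theta^\circ$ with $\mu(\beta)\ge\mu(\theta)$, and $\eta>0$, such that $\mathbb E_\vartheta\log(f_\beta/f_\theta)\ge2\eta$ near $\vartheta_0$. By (6), with $\mathbb P_\vartheta$-probability at least $1-Ce^{-\kappa u}$,

$$\sum_{i\le T}H_\beta(x_i)\le Cu\qquad\text{and}\qquad L_s(\beta)\ge e^{\eta\epsilon u}L_s(\theta)\ \text{ for all }s\in[\epsilon u,T].$$

On this event, Lemma 2 applied at $\beta$ gives $\Lambda_s\le Cu^{d/2}e^{-\eta\epsilon u}$ for these $s$. On the exceptional events, including the one in (9), we use (8). The claim follows.

Finitely many such neighborhoods cover the compact set $\Theta_-\setminus V$, and (7) gives (b). □

## B Proof of Theorem 1

Let arm 1 be optimal. By (R3) and the compactness in Lemma 3, $\mathcal K_j>0$. For the same reasons, given $k<\mathcal K_j$, there is $m<\mu^*$ such that

$$\inf\{\mathrm{KL}(\theta_j,\vartheta):\mu(\vartheta)\ge m\}>k.$$

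As in [9], we separate the rounds at which the best arm is underestimated from the others:

$$\mathbb E[N_n(j)]\le\underbrace{\sum_{t=1}^n\mathbb P(q_1(t)\le m)}_{A}+\underbrace{\sum_{t=1}^n\mathbb P(I_t=j,\ q_j(t)>m)}_{B}.$$

**Study of term A** Let $W$ be the variable of Lemma 1 for the rewards of arm 1. If $t\ge3$ and $q_1(t)\le m$, then (2) and (3) give $W\ge1/\alpha_t-1>t\ell(t)^c/2$. Therefore

$$A\le2+\sum_{t=3}^n\mathbb P_{\theta_1}(W>e^{u_t}),\qquad u_t=\log\big(t\ell(t)^c/2\big)\sim\log t.\tag{11}$$

Lemma 1(a) bounds this by $C\sum_{t\le n}\ell(t)^{d/2-c}/t$.

**Study of term B** Put $a=1/(n\ell(n)^c)$ and $F=\{\mu\ge m\}$. If arm $j$ has $s$ observations and $q_j(t)>m$, then $M_s(F)\ge aM_s(\Theta)$. Each value of $s$ accounts for at most one draw of arm $j$. Lemma 3, applied at $\theta_j$, gives

$$B\le\sum_{s\ge0}\left(Ce^{-\kappa s}+\min(1,Ce^{-ks}/a)\right)\le\frac{\log(1/a)}k+C.\tag{12}$$

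**Conclusion** Adding the two terms proves the finite-time bound. If $c>d/2$, term A is $o(\log n)$, and letting $k\uparrow\mathcal K_j$ proves optimality. □

## C Proof of Theorem 2

**Proof of part (i)** By Theorem 1, we may assume $c\le d/2$. Choose $k$ and $m$ as in Appendix B. The decoys in $\Theta_-$ form a compact set, so they are covered by finitely many neighborhoods as in the definition of negligibility. Their union $V$ satisfies $w_V(\delta)=o(\delta^{d-2c})$, and also $w_V(\delta)\le C\delta^{d-2c}$ for all $\delta>0$. By dominated convergence,

$$\int_Ve^{-\kappa u|G|^2}d\pi=\int_0^\infty w_V\!\left(\sqrt{y/(\kappa u)}\right)e^{-y}\,dy=o(u^{c-d/2}).$$

By Lemma 1(b), the $t$-th term in (11) is $o(1/t)$. Hence $A=o(\log n)$. Together with (12), this proves (i) on letting $k\uparrow\mathcal K_j$.

**Proof of part (ii)** Let $\vartheta_0$ be a nondegenerate decoy. We write

$$\mathbb E[N_n(2)]=\underbrace{\int_0^{\log^2n}\mathbb P(N_n(2)\ge y)\,dy}_{D_1}+\underbrace{\int_{\log^2n}^\infty\mathbb P(N_n(2)\ge y)\,dy}_{D_2},$$

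and show that $D_1$ and $D_2$ give the two terms of (5).

**Study of term $D_1$** This is the argument of [12]. By (4), $\mathcal K_2<\infty$. Let $k>\mathcal K_2$, $\eta\in(0,1)$ and $y_n=(1-\eta)(\log n)/k$. By (R3), there is $\theta'\in\Theta^\circ$ with $\mu(\theta')>\mu(\theta)$ and $\mathrm{KL}(\theta_2,\theta')<k$.

Let $\mathbb P'$ refer to the instance $(\theta,\theta')$. Theorem 1 and Markov's inequality give

$$\mathbb P'(N_n(2)\le y_n)=O\big((\log n)^{1+d/2}/n\big).$$

By the strong law of large numbers, $\max_{s\le y_n}\log(L_s(\theta_2)/L_s(\theta'))\le ky_n$ with $\mathbb P_{\theta_2}$-probability tending to one. A change of measure then gives

$$\mathbb P(N_n(2)\le y_n)\le o(1)+n^{1-\eta}\,\mathbb P'(N_n(2)\le y_n)=o(1).$$

Since $k$ and $\eta$ are arbitrary, $D_1\ge(1-o(1))(\log n)/\mathcal K_2$.

**Choice of $m$ and $V$** Let

$$\Gamma=\nabla^2\log f_\theta,\qquad \omega=\sup_{|h|\le r}\|\nabla^2\log f_{\theta+h}-\Gamma\|.$$

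By nondegeneracy and dominated convergence, we can fix a small $r>0$ for which $\mathbb E_{\vartheta_0}[\Gamma+\omega\,\mathrm{Id}]$ is negative definite. Define the compact sets

$$F_m=\{\beta\in\Theta:\mu(\beta)\ge m,\ |\beta-\theta|\ge r\}.$$

For $\beta\in F_{\mu(\theta)}$, nondegeneracy gives $\mathbb E_{\vartheta_0}\log(f_\beta/f_\theta)<0$. The functions

$$\max\Big(-p,\ \sup_{|\beta'-\beta|<1/p}\log(f_{\beta'}/f_\theta)\Big)$$

are at most $H$ and decrease to $\log(f_\beta/f_\theta)$ as $p\to\infty$. So they have negative expectation under $\vartheta_0$ for large $p$. Finitely many of the corresponding open balls cover $F_{\mu(\theta)}$. By compactness, they also cover $F_m$ for some $m\in(\mu(\vartheta_0),\mu(\theta))$, which we now fix.

We have obtained finitely many functions $\varphi_l$ with $|\varphi_l|\le CH$ and $\mathbb E_{\vartheta_0}\varphi_l<0$, such that each $\beta\in F_m$ satisfies $\log(f_\beta/f_\theta)\le\varphi_l$ for some $l$.

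Choose also a Borel set $J$ with $\nu_{\vartheta_0}(J)>\nu_\theta(J)$. By continuity, there are $\eta>0$ and an open neighborhood $V\subset\Theta_-$ of $\vartheta_0$ such that, for all $\vartheta\in V$ and all $l$,

$$\mathbb E_\vartheta[\Gamma+\omega\,\mathrm{Id}]\preceq-2\eta\,\mathrm{Id},\qquad \mathbb E_\vartheta\varphi_l\le-2\eta,\qquad \nu_\vartheta(J)\ge\nu_\theta(J)+2\eta.\tag{13}$$

**Misleading samples** From now on, $n$ is large. Set

$$U=\tfrac13\log n,\qquad s_1=\lceil2U/\eta^2\rceil,\qquad V_n=\{\vartheta\in V:|G(\vartheta)|\le U^{-1/2}\},\qquad w=\pi(V_n).$$

Then $w\ge w_V((\log n)^{-1/2})$. For those $n$ with $w<e^{-U/2}$, the last term of (5) is $o(1)$ and the bound on $D_1$ suffices. So assume that $w\ge e^{-U/2}$.

Let $\bar{\mathbb P}=w^{-1}\int_{V_n}\mathbb P_\vartheta\,\pi(d\vartheta)$. Its density with respect to $\mathbb P_\theta$ on the first $s$ observations is

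$$X_s=\frac{M_s(V_n)}{wL_s(\theta)}.$$

We have $X_0=1$ and, by (4), $X_s\le e^{H(x_s)}X_{s-1}$. For $z\in[U,2U]$, let $\sigma_z=\inf\{s:X_s\ge e^z\}$.

Let $E$ be the event that the frequency of $J$ among the first $s_1$ observations is at most $\nu_\theta(J)+\eta$. By (13) and Hoeffding's inequality,

$$\bar{\mathbb P}(X_{s_1}<e^{2U})\le\bar{\mathbb P}(E)+e^{2U}\mathbb P_\theta(E^c)\le(1+e^{2U})e^{-4U}\le\tfrac18.\tag{14}$$

Next fix $\vartheta\in V_n$. Apply (6) to $H$, $\omega$, the $\varphi_l$, and the entries of the score and of $\Gamma$. With $\mathbb P_\vartheta$-probability at least $7/8$, all their centered partial sums up to time $s_1$ are at most $C\sqrt U$ in absolute value. We work on this event.

Put $\epsilon=1/(2\sup_\vartheta\mathbb E_\vartheta H)$. For $s\le\epsilon U$ we have $\log X_s\le S_s<U$, so $\sigma_z>\epsilon U$. For $\epsilon U\le s\le s_1$, the definition of $V_n$ gives $|Z_s|\le C\sqrt U$. For the same $s$, Taylor's formula and (13) give

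$$\log\frac{L_s(\theta+h)}{L_s(\theta)}\le h\cdot Z_s-\frac{\eta s}2|h|^2\quad(|h|\le r),\qquad \log\frac{L_s(\beta)}{L_s(\theta)}\le-\eta s\quad(\beta\in F_m).$$

These two regions cover $\Theta_+$, and the prior density is bounded on the first. A Gaussian integral therefore gives, for a constant $C_0$,

$$\frac{M_s(\Theta_+)}{L_s(\theta)}\le Cs^{-d/2}e^{|Z_s|^2/(2\eta s)}+e^{-\eta s}\le C_0U^{-d/2}.$$

Define the event

$$\mathcal M_z=\left\{\epsilon U\le\sigma_z\le s_1,\quad M_{\sigma_z}(\Theta_+)\le C_0U^{-d/2}L_{\sigma_z}(\theta)\right\},$$

which is determined by the observations up to $\sigma_z$. Averaging over $\vartheta\in V_n$ and using (14), we have shown that $\bar{\mathbb P}(\mathcal M_z)\ge3/4$ for every $z\in[U,2U]$.

To return to $\mathbb P_\theta$, we control the overshoot on average over $z$. If $\sigma_z=s$ and $X_s>e^{z+b}$, then $z$ lies in the interval $(\log X_{s-1},\log X_s-b)$, whose length is at most $(H(x_s)-b)^+$. By (4), for a large enough constant $b$,

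$$\int_U^{2U}\bar{\mathbb P}\big(\sigma_z\le s_1,\ X_{\sigma_z}>e^{z+b}\big)\,dz\le s_1\sup_\vartheta\mathbb E_\vartheta(H-b)^+\le\frac U4.$$

A change of measure at time $\sigma_z$ gives $\mathbb P_\theta(\mathcal M_z)\ge e^{-z-b}\,\bar{\mathbb P}(\mathcal M_z,\ X_{\sigma_z}\le e^{z+b})$. Consequently,

$$\int_U^{2U}e^z\,\mathbb P_\theta(\mathcal M_z)\,dz\ge\tfrac12e^{-b}U.\tag{15}$$

**Study of term $D_2$** Set

$$t_z=\frac{w\,e^zU^{d/2}}{C_0(\log n)^c}.$$

For large $n$ and all $z\in[U,2U]$, we have $n^{1/7}\le t_z\le n$.

Suppose that the rewards of arm 1 satisfy $\mathcal M_z$. After $\sigma_z$ observations, its posterior mass on $\Theta_+$ is at most

$$\frac{M_{\sigma_z}(\Theta_+)}{M_{\sigma_z}(V_n)}\le\frac1{t_z(\log n)^c}.$$

By (2) and (3), $q_1(t)\le m$ at every round $t\le t_z$ at which arm 1 has exactly $\sigma_z$ observations.

Since $\mu_2>m$, Lemma 1(a) applies to arm 2. It gives a constant $t_0$ such that, with probability at least $1/2$, the posterior mass of arm 2 on $\Theta_+$ exceeds $1/t_0$ at every sample size. On this event, which is independent of $\mathcal M_z$, we have $q_2(t)>m$ for all $t\ge t_0$.

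Suppose that both events occur. For large $n$ we have $\sigma_z\ge\epsilon U\ge t_0$, so arm 1 is drawn at most $\sigma_z\le s_1$ times up to round $t_z$. Hence $N_n(2)\ge t_z-1-s_1\ge t_z/2$. This proves

$$\mathbb P(N_n(2)\ge t_z/2)\ge\tfrac12\mathbb P_\theta(\mathcal M_z).$$

Substituting $y=t_z/2$ in $D_2$ and using (15),

$$D_2\ge\frac14\int_U^{2U}t_z\,\mathbb P_\theta(\mathcal M_z)\,dz\ge\kappa\,w\,(\log n)^{1+d/2-c}.$$

**Conclusion** The bounds on $D_1$ and $D_2$ prove (5). If $\vartheta_0$ is not $c$-negligible, then $\limsup_{\delta\to0}\delta^{2c-d}w_V(\delta)>0$. The same holds along $\delta_n=(\log n)^{-1/2}$, because $w_V$ is monotone and $\delta_{n+1}/\delta_n\to1$. Inequality (5) then gives

$$\limsup_{n\to\infty}\frac{\mathbb E[N_n(2)]}{\log n}>\frac1{\mathcal K_2}.\qquad\square$$

## References

[1] S. Agrawal, N. Goyal. Further optimal regret bounds for Thompson sampling. In *AISTATS*, 2013.

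[2] D. Baudry, K. Suzuki, J. Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023.

[3] A.N. Burnetas, M.N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17(2):122–142, 1996.

[4] B.S. Clarke, A.R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory* 36(3), 1990.

[5] P. Dupuis, R.S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[6] J. Honda, A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. In *AISTATS*, 2014.

[7] Z. Huang, H. Lam, A. Meisami, H. Zhang. Optimal regret is achievable with bounded approximate inference error: an enhanced Bayesian upper confidence bound framework. In *NeurIPS*, 2023.

[8] E. Kaufmann. On Bayesian index policies for sequential resource allocation. *Annals of Statistics* 46(2), 2018.

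[9] E. Kaufmann, O. Cappé, A. Garivier. On Bayesian upper confidence bounds for bandit problems. In *AISTATS*, 2012.

[10] N. Korda, E. Kaufmann, R. Munos. Thompson sampling for 1-dimensional exponential family bandits. In *NIPS*, 2013.

[11] T.L. Lai. Boundary crossing problems for sample means. *Annals of Probability* 16(1), 1988.

[12] T.L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6(1):4–22, 1985.

[13] O.-A. Maillard. Boundary crossing probabilities for general exponential families. arXiv:1705.08814, 2017.

[14] A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.

[15] C. Riou, J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. In *ALT*, 2020.

[16] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41(5), 1970.

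[17] L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 1965.

[18] A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20(4), 1949.
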